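\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand\e{\epsilon}
\newcommand\lam{\lambda}
\newcommand\mR{\mathbb{R}}
\newcommand\mN{\mathcal{N}}
\newcommand\mE{\mathcal{E}}
\newcommand\T{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\sign}{sign}

\title{Short Proofs of Corrected Guarantees for Sparse Laplacian Shrinkage
with the Graphical Lasso Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the $l_2$ error bound and the selection theorem stated by
Yang, Xia and Yang for the Lasso with an estimated Laplacian penalty (SLS-GLE).
Both statements are false as printed, as we show by counterexamples. We derive
corrected versions from one inequality, which follows from the optimality
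equation in two lines. Under a condition that the original proof uses but the
theorem omits, we recover the printed error bound, with the same cone and
confidence level and a smaller constant. Over the whole printed range of tuning
parameters we obtain the same rate, with a constant that depends on the largest
eigenvalue of the Laplacian, and the order of this dependence is sharp. The same
inequality also supplies half of the proof of selection consistency.
\end{abstract}

\section{Introduction}
The Lasso \citep{tib} is a standard tool for regression with many more
predictors than observations. Its estimation error is controlled by a
restricted eigenvalue condition \citep{brt}, and its selection of variables by
an irrepresentable condition \citep{zy,wai}.

For correlated predictors one often adds a quadratic penalty. The Elastic Net
\citep{zh} uses the identity matrix, \citet{ll} and \citet{hmlz} use graph
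Laplacians, and \citet{hg} treat a general nonnegative definite matrix.
\citet{yxy}, called YXY below, build the Laplacian from the Graphical lasso
(Glasso) of \citet{yl} and name the procedure SLS-GLE. For $n$ observations, $p$
predictors and $q$ nonzero coefficients, their Theorem~1 asserts an explicit
$l_2$ bound of order $\sqrt{q\log p/n}$, and their Theorem~2 asserts exact
selection, each with probability $1-1/p$. We refer throughout to the arXiv text
of April 2019.

Our aim is to prove these results as simply as possible. They cannot be proved
as printed, because both are false. We therefore prove corrected statements and
say where they differ from the originals. We make four contributions.
\begin{itemize}
\item[(1)] We prove the printed $l_2$ bound, with $6$ in place of a constant
that is at least $16$, under a bias condition weaker than the one invoked inside
the original proof (Theorem~\ref{thm1}(a)).
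\item[(2)] We cover the whole printed tuning range, with the largest eigenvalue
of the Laplacian in place of the smallest and a wider cone
(Theorem~\ref{thm1}(b)). In the Gaussian model of YXY, the restricted eigenvalue
condition on that cone holds automatically (Proposition~\ref{prop:gauss}).
\item[(3)] We reuse this bound to prove sign consistency, at the printed tuning
when the irrepresentable margin exceeds $1/2$ and at a larger $l_1$ penalty
otherwise (Theorem~\ref{thm2}).
\item[(4)] We refute both printed statements, and show that the dependence on
the Laplacian in (2) has the right order (Proposition~\ref{prop:false}).
\end{itemize}

Section~2 sets up the estimator and the basic inequality. Section~3 compares the
argument with earlier ones. The theorems are in Section~4, the counterexamples
in Section~5, and closing remarks in Section~6. The Appendix contains all proofs.

\section{Method}
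Let $y=X\beta+\e$, where $X\in\mR^{n\times p}$ and $\e\sim\mN(0,\sigma^2I_n)$ is
independent of $X$. Write $S=\{j:\beta_j\ne0\}$ and $q=|S|\geq1$, and let
$p\geq6$. The matrix $C=X^\T X/n$ has unit diagonal. In the \emph{Gaussian
model} of YXY, $X$ is obtained by centering and scaling the columns of $n$
independent draws from $\mN_p(0,\Sigma)$; we take $\Sigma_{jj}=1$.

The Laplacian $\Gamma$ of the precision matrix
$\Theta=(\theta_{jk})=\Sigma^{-1}$ has entries
\[
\Gamma_{jk}=-\theta_{jk}\quad(j\ne k),\qquad
\Gamma_{jj}=\sum_{k\ne j}|\theta_{jk}|.
\]
It is diagonally dominant, hence nonnegative definite. SLS-GLE has two steps,
with nonrandom tuning parameters $\lam_0,\lam_1>0$ and $\lam_2\geq0$.

\medskip\noindent
Step 1 (Graph). Let $\hat\Gamma$ be the Laplacian of
\[
\hat\Theta=\arg\min_{\Omega\succ0}\Big\{-\log\det\Omega+\mathrm{tr}(\Omega C)
+\lam_0\sum_{j,k}|\Omega_{jk}|\Big\}.
\]
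Step 2 (Regression). Let $\hat\beta$ be any minimizer of
\[
F(b)=\tfrac12\|y-Xb\|_2^2+\lam_1\|b\|_1+\tfrac12\lam_2\,b^\T\hat\Gamma b .
\]

Define the scaled noise and the scaled bias by
\[
w=X^\T\e/\lam_1,\qquad v=\lam_2\hat\Gamma\beta/\lam_1 .
\]
Given $b$, put $\Delta=b-\beta$, and write $-\lam_1z$ for the gradient at $b$ of
the quadratic part of $F$. That is,
\begin{equation}\label{kkt}
\lam_1^{-1}(X^\T X+\lam_2\hat\Gamma)\Delta=w-v-z .
\end{equation}
Both theorems rest on the following inequality.

\begin{prop}\label{prop:basic}
If $b$ minimizes $F$ over $\mR^p$, or over the vectors supported on $S$, then
\[
\lam_1^{-1}\|X\Delta\|_2^2\leq(w-v)^\T\Delta+\|\Delta_S\|_1-\|\Delta_{S^c}\|_1 .
\]
\end{prop}

\section{Comparisons with other Proofs}
\subsection{Comparison with the Original Proof}
For the error bound, YXY use three lemmas, on the consistency of the Glasso, on
the noise, and on a cone containing the error. They then expand the objective a
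second time, split it into three terms and regroup these into two. Here one
display gives both the cone and the error bound, and the only property of
Step~1 that is used is $\hat\Gamma\succeq0$. For selection, YXY solve for the
active coefficients and bound their bias and their Gaussian tails separately.
Here the active signs are read off from the error bound.

Two steps of the original proof explain the correction to their Theorem~1. The
proof of their Lemma~3 invokes
\begin{equation}\label{hidden}
\lam_2\|\hat\Gamma\|_\infty\|\beta\|_2=o(\lam_1),
\end{equation}
which does not follow from the stated hypotheses. Later,
$\hat\beta^\T\hat\Gamma\hat\beta-\beta^\T\hat\Gamma\beta$ is bounded below by
$\lam_{\min}(\hat\Gamma)(\|\hat\beta\|_2^2-\|\beta\|_2^2)$, which is not valid
for a difference of quadratic forms.

\subsection{Comparison with other Quadratic Penalties}
The closest work on estimation is \citet{hg}. The idea of measuring the bias by
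$\|v\|_\infty$ or by $\|v\|_2$, and of widening the cone in the second case, is
theirs. They pass to an augmented data set. Their Theorem~1 uses an enlarged
index set adapted to a sparse penalty matrix, and the $l_2$ bound is a further
result. Our argument needs none of these three stages. Their eigenvalue
condition concerns $C+\lam_2\hat\Gamma/n$ and not $C$; our proof allows this
too, if one keeps the term discarded in Proposition~\ref{prop:basic}. Their
cones are wider than that of YXY. We keep the cone constant $3$ by using a
smaller noise threshold on $S$ than off $S$, which exactly pays for the bias.

The closest work on selection is \citet{ll}, following \citet{jy}.
Assumption~\ref{a3} below is their condition. Their Theorem~3.3 requires
$\lam_1^2/(n\log(p-q))\to\infty$, which excludes the tuning of YXY.

Our tools are classical. Multiplying the optimality equation by the error is
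used, for example, by \citet{klt} and \citet{dhl}. Solving on $S$ and then
checking the other coordinates is the witness method of \citet{wai}.

\section{Theoretical Results}
We write $\|\cdot\|$ for the spectral norm, $S_\theta=\{(j,k):\theta_{jk}\ne0\}$
and $\beta_{\min}=\min_{j\in S}|\beta_j|$. Asymptotic statements refer to the
regime of YXY, in which $\sigma$ is fixed, $p\geq n$, $\log p=O(n^{c_3})$ and
$q=O(n^{c_1})$, with $c_1,c_3\geq0$ and $c_1+c_3<1$. We list their assumptions
in their order.

\begin{assumption}\label{a1}
For some $K_1>0$,
\begin{equation}\label{re}
\|X\Delta\|_2^2\geq nK_1\|\Delta\|_2^2
\end{equation}
holds on the cone $B=\{\Delta:\|\Delta_{S^c}\|_1\leq3\|\Delta_S\|_1\}$.
\end{assumption}

\begin{assumption}\label{a2}
With $M=\Sigma\otimes\Sigma$ and a constant $\alpha_2\in(0,1]$, every
$e\notin S_\theta$ satisfies
$\|M_{eS_\theta}M_{S_\theta S_\theta}^{-1}\|_1\leq1-\alpha_2$.
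\end{assumption}

\begin{assumption}\label{a3}
With $A=X^\T X+\lam_2\Gamma$ and a constant $\alpha_1\in(0,1]$, every
$j\notin S$ satisfies $|\mu_j|<1-\alpha_1$, where
\[
\mu_j=A_{jS}A_{SS}^{-1}\Big(\sign(\beta_S)+\frac{\lam_2}{\lam_1}\Gamma_{SS}\beta_S\Big)
-\frac{\lam_2}{\lam_1}\Gamma_{jS}\beta_S .
\]
\end{assumption}

\begin{assumption}\label{a4}
For constants $K_2>0$ and $c_2\in(c_1+c_3,1)$, we have
$\beta_{\min}\geq K_2n^{(c_2-1)/2}$.
\end{assumption}

YXY take $\lam_1=4\sigma\sqrt{n\log p}$ and
\begin{equation}\label{range}
\lam_2\|\beta\|_2\leq\lam_1\sqrt q .
\end{equation}
Their Theorem~1 asserts that, under Assumptions~\ref{a1} and~\ref{a2},
\begin{equation}\label{printed}
\|\hat\beta-\beta\|_2\leq\frac{8\sigma(2+\lam_{\min}(\Gamma))}{K_1}
\sqrt{\frac{q\log p}{n}}
\end{equation}
with probability at least $1-1/p$. Their Theorem~2 asserts that, under
Assumptions~\ref{a2}--\ref{a4}, the support $\hat S$ of $\hat\beta$ equals $S$
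with probability at least $1-1/p$.

Our two theorems hold conditionally on $X$, so that $\hat\Gamma$ is fixed. The
first is valid for every $n$. Put
\[
\delta=\frac{\log(p/q)}{32\log p}\in\Big[0,\frac1{32}\Big].
\]

\begin{thm}\label{thm1}
Let $\lam_1=4\sigma\sqrt{n\log p}$. With probability at least $1-0.8/p$, both of
the following hold.
\begin{itemize}
\item[(a)] If Assumption~\ref{a1} holds and
$\lam_2\|\hat\Gamma\beta\|_\infty\leq\delta\lam_1$, then
\[
\|\hat\beta-\beta\|_2\leq\frac{6\sigma}{K_1}\sqrt{\frac{q\log p}{n}} .
\]
In particular, \eqref{printed} holds.
\item[(b)] If \eqref{range} holds, $L\geq\|\hat\Gamma\|$, and \eqref{re} holds on
$B_L=\{\Delta:\|\Delta\|_1\leq2(2+L)\sqrt q\,\|\Delta\|_2\}$, then
\[
\|\hat\beta-\beta\|_2\leq\frac{4\sigma(2+L)}{K_1}\sqrt{\frac{q\log p}{n}} .
\]
\end{itemize}
\end{thm}

For large $n$, the bias condition in (a) follows from \eqref{hidden}. Indeed
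$\liminf\delta\geq(1-c_1)/32>0$, while the $j$th absolute row sum of
$\hat\Gamma$ is $2\hat\Gamma_{jj}$. Hence
$\|\hat\Gamma\beta\|_\infty\leq2\|\hat\Gamma\|_\infty\|\beta\|_2$, whether
$\|\hat\Gamma\|_\infty$ means the largest entry or the largest row sum. The next
result shows that in the Gaussian model, (b) needs no restricted eigenvalue
assumption.

\begin{prop}\label{prop:gauss}
In the Gaussian model, let $\|\Gamma\|\leq L$ for a constant $L$. With
probability $1-o(1/p)$, \eqref{re} holds on $B_L$ with $K_1=1/(25(1+2L))$.
Consequently, let $\lam_1=4\sigma\sqrt{n\log p}$, assume \eqref{range}, and let
$n$ be large. Then, outside an event of probability at most $1/p$,
$\|\hat\Gamma\|\leq L$ implies
\begin{equation}\label{full}
\|\hat\beta-\beta\|_2\leq100(2+L)(1+2L)\,\sigma\sqrt{\frac{q\log p}{n}} .
\end{equation}
\end{prop}

\begin{thm}\label{thm2}
Suppose that Assumptions~\ref{a3} and~\ref{a4} and \eqref{range} hold, with
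$\lam_1=\tau\sigma\sqrt{n\log p}$ for a constant $\tau\geq4$ such that
$\tau\alpha_1>2$. Suppose also that, for constants $K_1>0$ and $L$,
\begin{equation}\label{reg}
\lam_{\min}(C_{SS})\geq K_1,\qquad \|\Gamma\|,\|\hat\Gamma\|\leq L,\qquad
\sqrt q\,\|\hat\Gamma-\Gamma\|\to0 .
\end{equation}
Then for large $n$, with probability at least $1-1/p$, the minimizer $\hat\beta$
is unique and $\sign(\hat\beta)=\sign(\beta)$. In particular, $\hat S=S$.
\end{thm}

The printed choice $\tau=4$ is allowed when $\alpha_1>1/2$. Condition
\eqref{reg} makes precise what the original proof does tacitly: it treats the
eigenvalues as constants and replaces $\hat\Gamma$ by $\Gamma$. In the Gaussian
model, Proposition~\ref{prop:gauss} supplies the first part of \eqref{reg}. The
last part can be dropped if Assumption~\ref{a3} is imposed on $\hat\Gamma$,
since the proof applies verbatim with $\hat\Gamma$ in place of $\Gamma$.

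Assumption~\ref{a2} serves only to relate $\hat\Gamma$ to $\Gamma$. If the graph
has maximal degree $m$ and $\hat\Theta$ has no false edges, then row sums give
$\|\hat\Gamma-\Gamma\|\leq2m\max_{j,k}|\hat\theta_{jk}-\theta_{jk}|$. For
bounded $m$, an entrywise error of order $\sqrt{\log p/n}$ then yields the last
part of \eqref{reg}. \citet{rwry} derive guarantees of this kind from
Assumption~\ref{a2} and further conditions, which YXY do not state. None of our
proofs uses their result.

\section{Counterexamples}
Both examples belong to the Gaussian model, with $p=n^2$, $\beta=e_1$ (the first
coordinate vector) and $\lam_1=4\sigma\sqrt{n\log p}$. We take
$\lam_0=K\sqrt{\log p/n}$, where $K$ is any sufficiently large constant. Fix $m$
and $\rho$. From independent standard normal variables $g_j$, form the
predictors
\[
x_j=\rho g_1+\sqrt{1-\rho^2}\,g_j\quad(2\leq j\leq m+1),\qquad
x_j=g_j\quad\text{otherwise}.
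\]
The graph consists of a star with hub $1$ and $m$ leaves, and isolated nodes.
Stars appear as examples for Assumption~\ref{a2} in \citet{rwry}, and
\citet{twd} point out that a hub can make $\|\Gamma\beta\|_\infty$ large.
\begin{description}
\item[Example 1.] $\rho=1/6$, $m\geq105$ and $\lam_2=\lam_1$. Put
$d=6m/35\geq18$.
\item[Example 2.] $\rho=9/10$, $m=1$ and $\lam_2=0$.
\end{description}
Both satisfy \eqref{range} and Assumption~\ref{a4}.

\begin{prop}\label{prop:false}
The following hold for all $X$ in an event whose probability tends to one.
\begin{itemize}
\item[(a)] Example~1 satisfies Assumptions~\ref{a1} and~\ref{a2} with $K_1=1/5$
and $\alpha_2=23/36$. Also $\lam_{\min}(\Gamma)=0$ and
$\|\Gamma\|,\|\hat\Gamma\|\leq3d$. Yet, with conditional probability at least
$1-1/p$,
\[
\|\hat\beta-\beta\|_2>0.4\,d^2\sigma\sqrt{\log p/n}.
\]
\item[(b)] Example~2 satisfies Assumptions~\ref{a2} and~\ref{a3} with
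$\alpha_2=1$ and $\alpha_1=1/20$. Yet
$P(\hat S\ne S\mid X)\geq p^{-8/19+o(1)}$.
\end{itemize}
\end{prop}

In Example~1, the right side of \eqref{printed} is $80\sigma\sqrt{\log p/n}$,
whereas $0.4d^2>129$. Since $d$ can be arbitrarily large, no constant depending
only on $K_1$, $\alpha_2$ and $\lam_{\min}(\Gamma)$ can repair \eqref{printed}.
Taking $L=3d$ shows that the order $L^2$ in \eqref{full} cannot be lowered. In
Example~2, selection fails with probability much larger than $1/p$, so some
relation between $\tau$ and $\alpha_1$ is necessary in Theorem~\ref{thm2}.

\section{Conclusions and Discussion}
The Laplacian penalty enters the error analysis of SLS-GLE only through the bias
vector $v$. Bounding $v^\T\Delta$ by H\"older's inequality gives the printed
error bound for small bias. Bounding it by the Cauchy--Schwarz inequality gives
the correct bound over the whole tuning range, and also the signs of the active
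coefficients. We have not shown that the threshold $\tau\alpha_1>2$ or the
conditions in \eqref{reg} are the weakest possible.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
In either case, optimality gives $z^\T b=\|b\|_1$ and $\|z_S\|_\infty\leq1$.
Hence
$-z^\T\Delta\leq\|\beta\|_1-\|b\|_1\leq\|\Delta_S\|_1-\|\Delta_{S^c}\|_1$.
Multiply \eqref{kkt} by $\Delta^\T$ and discard $\Delta^\T\hat\Gamma\Delta\geq0$.
\end{proof}

\begin{lem}\label{lem}
If $\lam_1\geq4\sigma\sqrt{n\log p}$, the event
$\mE=\{\|w_S\|_\infty\leq\frac12-4\delta,\ \|w_{S^c}\|_\infty\leq\frac12\}$ has
probability at least $1-0.8/p$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem}]
Each $w_j$ is centered normal with variance at most $1/(16\log p)$. A standard
normal $g$ satisfies $P(|g|>x)\leq\sqrt{2/\pi}\,x^{-1}e^{-x^2/2}$. For
$t\geq3/8$ and $p\geq6$ we have $4t\sqrt{\log p}\geq2$, so
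$P(|w_j|>t)\leq0.4\,p^{-8t^2}$. This equals $0.4/p^2$ for $t=\frac12$, and is at
most $0.4\,p^{-2+32\delta}=0.4/(pq)$ for $t=\frac12-4\delta$. Sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Work on $\mE$, with $\Delta=\hat\beta-\beta$.

(a) Here $\|v\|_\infty\leq\delta$, so Proposition~\ref{prop:basic} gives
\[
\lam_1^{-1}\|X\Delta\|_2^2\leq
(\tfrac12-\delta)\big(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big).
\]
Thus $\Delta\in B$, and \eqref{re} yields
$nK_1\|\Delta\|_2^2\leq\frac32\lam_1\sqrt q\,\|\Delta\|_2$.

(b) Here $\|v\|_2\leq L\sqrt q$, so Proposition~\ref{prop:basic} gives
\begin{equation}\label{b}
\lam_1^{-1}\|X\Delta\|_2^2+\tfrac12\|\Delta\|_1\leq2\|\Delta_S\|_1-v^\T\Delta
\leq(2+L)\sqrt q\,\|\Delta\|_2 .
\end{equation}
Thus $\Delta\in B_L$, and \eqref{re} yields
$nK_1\|\Delta\|_2^2\leq(2+L)\lam_1\sqrt q\,\|\Delta\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
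Assumption~\ref{a4} gives $\lam_1\sqrt q/n=o(\beta_{\min})$. With \eqref{range},
it also gives $\lam_2\leq\lam_1/\beta_{\min}=o(n)$. Let $b$ minimize $F$ over
the vectors supported on $S$; it is unique because $C_{SS}\succ0$. On $\mE$,
inequality \eqref{b} holds for $\Delta=b-\beta$, so
\[
\|\Delta\|_2\leq(2+L)\lam_1\sqrt q/(nK_1)<\beta_{\min}
\]
for large $n$. Hence $z_S=\sign(b_S)=\sign(\beta_S)$ and
$\|b\|_2\leq2\|\beta\|_2$.

Now fix $j\notin S$. Let $h$ be supported on $S$ with $h_S=A_{SS}^{-1}A_{Sj}$,
and put $a=e_j-h$. Then $(Aa)_S=0$, so $a^\T A\Delta=0$ and
\[
\|Xa\|_2^2+nK_1\|h\|_2^2\leq a^\T Aa+h^\T Ah=A_{jj}\leq n+\lam_2L=(1+o(1))n .
\]
Thus, uniformly in $j$, we have $\|a\|_2=O(1)$, and $a^\T w$ is centered normal
with variance at most $(1+o(1))/(\tau^2\log p)$. Rewrite \eqref{kkt} as
\[
z=w-\frac{A\Delta}{\lam_1}-\frac{\lam_2}{\lam_1}\Gamma\beta-r,
\qquad r=\frac{\lam_2}{\lam_1}(\hat\Gamma-\Gamma)b .
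\]
On $\mE$ we have $\|r\|_2\leq2\sqrt q\,\|\hat\Gamma-\Gamma\|\to0$, and
multiplying by $a^\T$ gives
\[
z_j=\mu_j+a^\T w+o(1).
\]
Fix $\alpha\in(2/\tau,\alpha_1)$. Then
$P(|a^\T w|>\alpha)\leq2p^{-\tau^2\alpha^2/(2+o(1))}=o(p^{-2})$. So with
probability at least $1-0.8/p-o(1/p)$, the event $\mE$ occurs and
$\|z_{S^c}\|_\infty<1$. By convexity of the quadratic part of $F$,
\[
F(u)\geq F(b)+\lam_1(\|u\|_1-z^\T u)\qquad(u\in\mR^p),
\]
and the last term is then positive unless $u_{S^c}=0$. Therefore $\hat\beta=b$.
\end{proof}

This completes the proofs of the theorems. The remaining arguments concern the
Gaussian model and the counterexamples.

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Since $1=\sum_k\theta_{jk}\Sigma_{kj}\geq\theta_{jj}-\Gamma_{jj}$, the $j$th
absolute row sum of $\Theta$ is at most $1+2\Gamma_{jj}\leq1+2L$. Hence
$\lam_{\min}(\Sigma)\geq1/(1+2L)$.

We use Theorem~1 of \citet{rwy}: if $Z$ has $N$ independent $\mN_p(0,\Sigma)$
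rows and $\Sigma$ has unit diagonal, then with probability at least
$1-c'e^{-cN}$, for universal $c,c'>0$,
\[
\|Zu\|_2/\sqrt N\geq\tfrac14\|\Sigma^{1/2}u\|_2-9\sqrt{\log p/N}\,\|u\|_1
\qquad\text{for all }u .
\]
Centering removes one degree of freedom, so we may write
$C=R^{-1}Z^\T ZR^{-1}/N$ with $N=n-1$ and $R=\mathrm{diag}(\|Z_j\|_2/\sqrt N)$.
By the chi-square tail bound, all $R_{jj}$ lie in $[0.9,1.1]$ except with
probability $2pe^{-c''N}$, for a universal $c''>0$. Both exceptional
probabilities are $o(1/p)$. Taking $u=R^{-1}\Delta$ gives
\[
\frac{\|X\Delta\|_2}{\sqrt n}\geq\frac{\|\Delta\|_2}{4.4\sqrt{1+2L}}
-10\sqrt{\frac{\log p}{N}}\,\|\Delta\|_1 .
\]
On $B_L$ the last term is $o(1)\|\Delta\|_2$, because $q\log p=o(n)$. This proves
the first assertion, and Theorem~\ref{thm1}(b) gives \eqref{full}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
By Bernstein's inequality and a union bound, for large $K$ the event
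$\max_{j,k}|C_{jk}-\Sigma_{jk}|\leq\lam_0$ has probability tending to one. Fix
$X$ in this event and let $n$ be large. Put $\omega=\rho/(1-\rho^2)$ and
$d=m\omega$, which agrees with the notation of Example~1. For each leaf $j$,
\[
\theta_{11}=1+\rho d,\qquad\theta_{1j}=-\omega,\qquad
\Gamma_{11}=d,\qquad\Gamma_{1j}=\Gamma_{jj}=\omega ,
\]
and there are no other edges. Row sums give $\|\Gamma\|\leq2d$, and the isolated
nodes give $\lam_{\min}(\Gamma)=0$.

We first check Assumption~\ref{a2}, where
$M_{(j,k),(l,l')}=\Sigma_{jl}\Sigma_{kl'}$. If $j$ and $k$ lie in different
components of the graph, row $(j,k)$ of $M$ vanishes on $S_\theta$. This settles
Example~2. For distinct leaves $j,k$, we have
$\Sigma_{jl}-\rho\Sigma_{1l}=0$ unless $l=j$. Therefore
$(\Sigma_{jl}-\rho\Sigma_{1l})(\Sigma_{kl'}-\rho\Sigma_{1l'})=0$ for all
$(l,l')\in S_\theta$. On the columns $S_\theta$, the rows of $M$ thus satisfy
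\[
M_{(j,k)}=\rho M_{(1,k)}+\rho M_{(j,1)}-\rho^2M_{(1,1)} .
\]
The coefficients have $l_1$ norm $2\rho+\rho^2$, which is $13/36$ in Example~1.

(a) Let $\Delta\in B$. Summing over the leaves, we have
$|\Delta_1+\rho\sum_j\Delta_j|\geq|\Delta_1|/2$. The construction of the
predictors then gives $\Delta^\T\Sigma\Delta\geq\|\Delta\|_2^2/4$. Also
$|\Delta^\T(C-\Sigma)\Delta|\leq\lam_0\|\Delta\|_1^2\leq16\lam_0\|\Delta\|_2^2$.
So Assumption~\ref{a1} holds with $K_1=1/5$.

Next, solve Step~1 separately on $J=\{1,\dots,m+1\}$ and on each other node.
Since $|C_{jk}|\leq\lam_0$ between these blocks, the resulting block diagonal
matrix satisfies the optimality conditions of the full problem, and so equals
$\hat\Theta$. (This is the screening rule of \citet{wfs} and \citet{mh}.) The
same conditions put $(\hat\Theta_{JJ})^{-1}$ within $\lam_0$ of $C_{JJ}$
entrywise. As $m$ is fixed, $\hat\Theta_{JJ}\to\Theta_{JJ}$. Hence
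$\|\hat\Gamma-\Gamma\|\to0$ and $\|\hat\Gamma\|\leq3d$.

Work on $\mE$, with $\Delta=\hat\beta-\beta$ and
$\kappa=\lam_1/n=4\sigma\sqrt{\log p/n}\to0$. Suppose that
$\|\Delta\|_2\leq d^2\kappa/10$. Then $\|\Delta\|_1=O(\kappa)$ by \eqref{b}, and
\eqref{kkt} becomes
\[
\Sigma\Delta/\kappa=w-z-\Gamma e_1+o(1)
\]
in the maximum norm. Multiply by the first row of $\Theta$ and use
$\|w-z\|_\infty\leq3/2$:
\[
-\frac{\Delta_1}{\kappa}\geq(1+\rho d-\omega)d-\frac32(1+\rho d+d)-o(1)
\geq\frac{d^2}{6}-d-\frac32-o(1).
\]
For $d\geq18$ and large $n$ this exceeds $d^2/10$, a contradiction.

(b) Here $\mu_j=C_{j1}$, so $|\mu_j|\leq0.9+\lam_0<0.95$. Put
$\xi=w_2-C_{21}w_1$. It is centered normal with variance
$(1-C_{21}^2)/(16\log p)$, and is independent of $X_1^\T y$. If $\hat S=\{1\}$,
the first two rows of \eqref{kkt} give $z_1=\sign(X_1^\T y)$ and
$z_2=\xi+C_{21}z_1$. Since $|z_2|\leq1$, this is impossible when
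$\xi\sign(X_1^\T y)>1-C_{21}$. With $\Phi$ the standard normal distribution
function, that event has probability
\[
1-\Phi\bigg(4\sqrt{\frac{1-C_{21}}{1+C_{21}}\log p}\bigg)=p^{-8/19+o(1)}.
\qedhere
\]
\end{proof}

\end{document}
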